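# Sparse Delaunay solutions to the minimum variance problem for monotone norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the distributions on a finite set $\Omega\subset\mathbb R^n$ with a prescribed mean, the trace of the covariance is minimized on the $n+1$ vertices of a Delaunay simplex. We extend this result to every norm of the covariance that is monotone in the semidefinite order. Some minimizer always lies on an empty ellipsoid, but it can require $n(n+3)/2$ points. We therefore ask what is lost by using only $n+1+k$ points while keeping the mean exact. When $k+1=o(n)$, the worst-case loss is a factor $(1+o(1))\,n/(k+1)$, and for the Schatten $s$-norm it is $(1+o(1))(n/(k+1))^{1-1/s}$. When $k/n\to\infty$ and $k/n^2\to0$, the worst-case loss is $1+(2+o(1))\sqrt{n/k}$. We also give an explicit upper bound for every $n$ and $k$.

**Key words.** covariance, convex optimization, Delaunay subdivision, spectral sparsification

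**AMS subject classifications.** 52B11, 90C25, 15A60, 60B20

## 1. Introduction

This paper concerns the following problem, studied by Strang [18].

**The minimum variance problem (MVP).** *Given a finite set $\Omega\subset\mathbb R^n$, a point $\bar x\in\operatorname{conv}(\Omega)$, and a norm $\rho$ on symmetric matrices, minimize $\rho(\mathbb V_p)$ over the distributions $p$ on $\Omega$ with mean $\bar x$. Here $\mathbb V_p=\sum_x p(x)(x-\bar x)(x-\bar x)^T$.*

The problem arises in moment closure for reaction networks, where one needs to know how small a covariance the state space permits. A solution is also an unbiased way to round $\bar x$ to $\Omega$, and for that purpose a small support is desirable.

The main theorem of [18] settles the case $\rho=\operatorname{tr}$. The barycentric coordinates of $\bar x$ in a Delaunay simplex are optimal, and all solutions are mixtures of these. The underlying linear program also appears in Rajan [16] and in dual quantization [14]. For differentiable norms with positive semidefinite gradient, [18] gives a necessary condition on the support, and leaves their further study, in particular that of the Schatten norms, to future work.

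For these norms a single simplex can be far from optimal, so the question becomes how the cost falls as points are added. The closest results come from spectral sparsification, beginning with Batson, Spielman, and Srivastava [4] and its extension in [7]. The discrepancy method of Reis and Rothvoss [17] was adapted to exact linear constraints by Jambulapati, Reis, and Tian [9] and by Lau, Wang, and Zhou [12]. Friedland [8] treats arbitrary systems of such constraints. Applied to the MVP, these results give a factor $1+\varepsilon$ with $O(n/\varepsilon^2)$ points, with unoptimized constants. Lower bounds for two-sided approximation are studied in [3]. This work does not determine the leading term of the loss, in particular when the support is barely larger than a simplex.

We first describe the solution space for every monotone norm (Theorem 2.1). This step uses the standard duality of optimal design [15] and a dimension count as in John [10]. Our main result, Theorem 2.2, concerns the worst-case loss on $n+1+k$ points. It finds the leading term, including its constant, when $k+1=o(n)$ and when $n\ll k\ll n^2$. For example, in high dimension one point beyond a simplex lowers the loss from $n$ to $(1/2+o(1))n$. Corollary 2.5 gives the corresponding law for each Schatten norm when $k+1=o(n)$, with the optimality of a simplex for the trace as its endpoint.

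The principal new ingredient is Lemma 2.4. Our barrier estimate loses a factor of four for small $k$, and that lemma removes the loss by a different argument. Section 3 contains the examples that give the matching lower bounds.

## 2. Results

We write $\preceq$ for the semidefinite order, $\|V\|$ for the induced two norm, $\|V\|_F$ for the Frobenius norm, and $\|V\|_{(s)}$ for the Schatten $s$-norm. The Euclidean length of a vector is $|z|$. A norm $\rho$ is *monotone* if $0\preceq V\preceq W$ implies $\rho(V)\le\rho(W)$. Every unitarily invariant norm is monotone. We assume $\bar x\notin\Omega$, since otherwise a point mass is optimal, and write $\rho^*>0$ for the optimal value.

Call a nonempty bounded intersection of $\mathbb R^m_{\ge0}$ with an affine subspace a *section*. If $q$ lies in a section $P$, the smallest face containing $q$ consists of the points of $P$ supported in $\operatorname{supp}(q)$. We call it the *face of $q$*. Its dimension $d_P(q)$ is that of the space of vectors $z$ for which $q+sz\in P$ for all small $|s|$.

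The feasible set of the MVP is a section defined by $n+1$ equations, so there

$$|\operatorname{supp}(q)|\le n+1+d_P(q). \tag{2.1}$$

If $P'$ is cut out of $P$ by further affine equations and inequalities, then for $q\in P'$,

$$d_P(q)\le d_{P'}(q)+\#\{\text{added constraints that hold with equality at }q\}. \tag{2.2}$$

Such a $P'$ becomes a section when the slacks of the inequalities are appended as coordinates.

**Delaunay cell.** *Let $A\succeq0$. An $A$-Delaunay cell is the zero set in $\Omega$ of a polynomial $x^TAx+b^Tx+c$ that is nonnegative on $\Omega$. The cell is ellipsoidal if $A\succ0$.*

Thus an ellipsoidal cell lies on an ellipsoid with no point of $\Omega$ inside it. The choice $A=I$ gives the usual empty sphere condition.

**Theorem 2.1** (solution space for monotone norms). *Let $\rho$ be monotone.*

(i) *There are $A\succeq0$ and an $A$-Delaunay cell $R$ such that a feasible $p$ solves the MVP if and only if $\operatorname{supp}(p)\subseteq R$ and $\rho(\mathbb V_p)=\operatorname{tr}(A\mathbb V_p)$.*

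(ii) *Some solution is supported on at most $n(n+3)/2$ points of an ellipsoidal Delaunay cell.*

*Proof.* Let $\mathcal A$ be the compact convex set of $A\succeq0$ with $\operatorname{tr}(AV)\le\rho(V)$ for all $V\succeq0$. For nonzero $W\succeq0$, the set $\{V:V\succeq W\}$ misses the open $\rho$-ball of radius $\rho(W)$. Separating these two sets gives $\rho(W)=\max_{A\in\mathcal A}\operatorname{tr}(AW)$. By the minimax theorem, for each $t\ge0$ there is $A_t\in\mathcal A$ with

$$\mu_t:=\min_p\big[\rho(\mathbb V_p)+t\operatorname{tr}\mathbb V_p\big]=\min_p\operatorname{tr}\big((A_t+tI)\mathbb V_p\big).$$

Linear programming duality gives an affine function $\ell_t$ with $\ell_t(\bar x)=\mu_t$ such that
$$Q_t(x)=(x-\bar x)^T(A_t+tI)(x-\bar x)-\ell_t(x)$$
is nonnegative on $\Omega$. For every feasible $p$,

$$\rho(\mathbb V_p)+t\operatorname{tr}\mathbb V_p-\mu_t=\big[\rho(\mathbb V_p)-\operatorname{tr}(A_t\mathbb V_p)\big]+\sum_xp(x)Q_t(x).$$

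Both terms on the right are nonnegative, so $t=0$ gives (i).

For $t>0$ the identity places the minimizers on an ellipsoidal cell. Since $\Omega$ is finite, along some sequence $t\to0$ the cell is constant and the minimizers converge. The limit solves the MVP on that cell.

Among the distributions on this cell with the same mean and covariance, choose an extreme one. The moment vectors $(1,x,xx^T)$ of its support are linearly independent. They lie in a hyperplane of a space of dimension $(n+1)(n+2)/2$, because a nonzero quadratic vanishes on the cell. This proves (ii). ∎

### 2.1. Results for supports of size $n+1+k$

**Loss factor.** *For $k\ge0$, let $\kappa(n,k)$ be the least number with the following property. For every finitely supported distribution $p$ on $\mathbb R^n$, there is a distribution $q$ on at most $n+1+k$ points of $\operatorname{supp}(p)$ that has the same mean and satisfies $\mathbb V_q\preceq\kappa(n,k)\mathbb V_p$.*

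**Theorem 2.2** (sparse solutions). *For every $\Omega$, $\bar x$, monotone $\rho$, and $k\ge0$, some feasible distribution on at most $n+1+k$ points of one ellipsoidal Delaunay cell has cost at most $\kappa(n,k)\rho^*$. For the two norm no smaller factor holds for all $\Omega$ and $\bar x$, even if the points may be chosen anywhere in $\Omega$. Moreover:*

(i) *$\kappa(n,0)=n$, and for $k\ge1$,*
$$\frac n{k+1}\le\kappa(n,k)\le\frac{\sqrt{n+k}+\sqrt n}{\sqrt{n+k}-\sqrt n}.$$

(ii) *If $(k+1)/n\to0$, with $k$ fixed or growing, then*
$$\kappa(n,k)=(1+o(1))\frac n{k+1}.$$

(iii) *If $k/n\to\infty$ and $k/n^2\to0$, then $\kappa(n,k)=1+(2+o(1))\sqrt{n/k}$.*

(iv) *$\kappa(n,k)=1$ if and only if $n+1+k\ge n(n+3)/2$.*

The upper bounds rest on two lemmas about arbitrary sections. The first uses the upper barrier of [4] and is proved in Appendix A.

**Lemma 2.3** (barrier estimate). *Let $P$ be a section and $M(q)=\sum_iq_iM_i$, where $M_i\succeq0$. Suppose $p\in P$, $\|M(p)\|\le\theta$, and $\operatorname{tr}M(p)\le\tau$, with $\tau>0$. For every integer $j\ge1$ and every $0<S<j$, the face of $p$ contains a point $q$ with*

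$$d_P(q)\le j,\qquad\|M(q)\|\le\Big(\theta+\frac\tau S\Big)\frac j{j-S}.$$

*In particular, $S=j/2$ gives $\|M(q)\|\le2\theta+4\tau/j$.*

The lemma still applies after inequalities are added to $P$: attach the zero matrix to each slack coordinate. The next lemma replaces the constant $4$ by $1$.

**Lemma 2.4** (sharp estimate for bounded frames). *For $B\ge1$ and $0<\eta\le1/2$ there is $c=c(B,\eta)>0$ with the following property. Let $P\subset\mathbb R^m$ be a section and $K\ge1$ an integer. Let $v_1,\dots,v_m$ satisfy $|v_i|\le1$ and $\sum_iv_iv_i^T\preceq BI$. If $P$ contains a point $t$ with $\|t\|_1\le1$ and $\|t\|_\infty\le c/K$, then it contains a point $q$ with*

$$d_P(q)\le K-1,\qquad\Big\|\sum_iq_iv_iv_i^T\Big\|\le\frac{1+3\eta}K.$$

If the $v_i$ fell into small, mutually orthogonal groups, we could cap the weight of each group just above $1/K$ and take a vertex of least total weight. Fewer than $K$ caps would be tight, and (2.2) would finish the proof. Such groups need not exist. We will instead find a face on which overlapping vectors have nearly proportional weights, and form approximate groups there.

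*Proof.* Put

$$\beta=\frac\eta B,\qquad\alpha=\frac{\eta^3\beta^4}{10^4},\qquad\varepsilon=\Big(\frac{\alpha^8}{96B}\Big)^2,\qquad r=\Big\lceil\frac{2(B+1)}{\varepsilon^2}\Big\rceil,\qquad c=2^{-r}\varepsilon.$$

The Gram matrix $G_{ij}=\langle v_i,v_j\rangle$ satisfies $0\preceq G\preceq BI$ and $\sum_jG_{ij}^2\le B$ for each $i$.

*Step 1: choosing a scale.* Define

$$\Psi(q)=\sum_{i,j}G_{ij}^2\frac{q_iq_j}{q_i+q_j},$$

reading $0/0$ as $0$. This function is continuous on $P$, and $0\le\Psi(q)\le B\|q\|_1$. For $0\le l\le r$ let $\theta_l=2^lc/K$, and let $q^l$ minimize

$$\Psi(q)+\frac\varepsilon{\theta_l}|q|^2\quad\text{over}\quad\{q\in P:\ \|q\|_1\le1,\ \|q\|_\infty\le\theta_l\}. \tag{2.3}$$

Call the minimum $\mu_l\ge0$. Testing $t$ gives $\mu_0\le B+\varepsilon$. Testing $q^l$ at the next scale gives
$$\mu_{l+1}\le\mu_l-\frac{\varepsilon|q^l|^2}{2\theta_l}.$$
By the choice of $r$, some $l<r$ has $|q^l|^2\le\varepsilon\theta_l$. Fix it and write $a=q^l$ and $\theta=\theta_l$. Then $\theta\le\varepsilon/K$, and at most $\varepsilon/\theta$ coordinates of $a$ equal $\theta$.

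Let $F$ be the face of $a$ in $P$. We stay in $F$ from now on and discard the coordinates where $a$ vanishes. Let $E_0$ consist of the directions $z$ parallel to $F$ such that $\sum_iz_i=0$, and $z_i=0$ whenever $a_i=\theta$. Its codimension in the linear span of $F$ is at most $\varepsilon/\theta+2\le3\varepsilon/\theta$. Put

$$\ell_{ij}=\frac{a_je_i-a_ie_j}{a_i+a_j},\qquad\Gamma(z)=\sum_{i,j}G_{ij}^2\langle\ell_{ij},z\rangle^2.$$

For $z\in E_0$, the points $a+sz$ are feasible in (2.3) when $|s|$ is small. The second derivative at $s=0$ is therefore nonnegative:

$$-2\sum_{i,j}G_{ij}^2\frac{\langle\ell_{ij},z\rangle^2}{a_i+a_j}+\frac{2\varepsilon}\theta|z|^2\ge0.$$

Since $a_i+a_j\le2\theta$, we obtain $\Gamma(z)\le2\varepsilon|z|^2$ on $E_0$. For arbitrary $z$ we have $\Gamma(z)\le\sum_{i,j}G_{ij}^2(z_i^2+z_j^2)\le2B|z|^2$.

*Step 2: passing to a smaller face.* Let $b$ be a vertex of $\{q\in F:\|q\|_1\le1,\ \|q\|_\infty\le\theta\}$. By (2.2), $d_P(b)\le1/\theta+1$. Let $F'\subseteq F$ be the face of $b$ in $P$, let $E$ be its linear span, and let $\Pi$ be the orthogonal projection onto $E$.

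We have $\dim E\le3/\theta$, and $E\cap E_0$ has codimension at most $3\varepsilon/\theta$ in $E$. Summing $\Gamma$ over an orthonormal basis of $E$ that extends one of $E\cap E_0$ gives

$$\sum_{i,j}G_{ij}^2|\Pi\ell_{ij}|^2\le2\varepsilon\cdot\frac3\theta+2B\cdot\frac{3\varepsilon}\theta\le\frac{12B\varepsilon}\theta. \tag{2.4}$$

*Step 3: forming groups.* Let $\pi_i=\Pi e_i$. Then $\sum_i\pi_i\pi_i^T=\Pi$, and $q_i=\langle\pi_i,q\rangle$ for $q\in F'$. Let $H=\{i:|\pi_i|\ge\alpha\}$ and let $L$ be its complement. Note that $|H|\le3/(\theta\alpha^2)$.

We group the indices in $H$ by the unit vectors $u_i=\pi_i/|\pi_i|$, as in spectral partitioning [13], using balls of random radius as in [5]. Since $\sum_{i\in H}u_iu_i^T\preceq\alpha^{-2}I$, at most $4/\alpha^2$ of the $u_i$ lie within distance $1$ of any given unit vector. Choose $\varrho$ uniformly in $[0,1]$, and assign each $i\in H$ to the least $l\in H$ with $|u_i-u_l|\le\varrho$. The resulting groups have at most $4/\alpha^2$ members.

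If $i$ and $j$ are separated, then $\varrho$ lies between $|u_i-u_l|$ and $|u_j-u_l|$ for some $u_l$ within distance $1$ of $u_i$ or $u_j$. This has probability at most $8|u_i-u_j|/\alpha^2$. For $s,s'\ge0$,

$$|su_i-s'u_j|^2=(s-s')^2+ss'|u_i-u_j|^2\ge\tfrac14(s+s')^2|u_i-u_j|^2.$$

The vector $\Pi\ell_{ij}$ has this form with $s+s'\ge\alpha$. Hence the separation probability is at most $16|\Pi\ell_{ij}|/\alpha^3$.

Let $D_{ij}=G_{ij}$ when $i,j\in H$ lie in different groups, and $D_{ij}=0$ otherwise. By Cauchy–Schwarz and (2.4),

$$\mathbb E\|D\|_F^2\le\frac{16}{\alpha^3}\big(B|H|\big)^{1/2}\Big(\frac{12B\varepsilon}\theta\Big)^{1/2}\le\frac{96B\sqrt\varepsilon}{\alpha^4\theta}=\frac{\alpha^4}\theta.$$

Fix a grouping with $\|D\|_F^2\le\alpha^4/\theta$. The matrix $D$ is a difference of two matrices lying between $0$ and $BI$, so $\|D\|\le B$. Let $y_i$ be the columns of $D_+^{1/2}$, where $D_+$ is the positive part of $D$, and define the error matrix

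$$N(q)=\sum_{i\in H}q_iy_iy_i^T+\sum_{i\in L}q_i\pi_i\pi_i^T.$$

Since $|b|^2\le\theta$, we have $\sum_ib_i(D_+)_{ii}\le|b|\,\|D\|_F\le\alpha^2$. Therefore

$$\operatorname{tr}N(b)\le2\alpha^2,\qquad\|N(b)\|\le(B+1)\theta\le\alpha/K. \tag{2.5}$$

On $H\times H$, the matrix $G$ is at most its block diagonal part plus $D_+$. Conjugate this inequality by $\operatorname{diag}(q)^{1/2}$, and bound each diagonal block by its trace. Using $\|XX^T\|=\|X^TX\|$, and the frame bound for the indices in $L$, we find for all $q\ge0$ that

$$\Big\|\sum_iq_iv_iv_i^T\Big\|\le\max_{\text{groups }C}\sum_{i\in C}q_i+\|N(q)\|+B\max_{i\in L}q_i. \tag{2.6}$$

*Step 4: imposing caps.* Let

$$P'=\Big\{q\in F':\ \sum_{i\in C}q_i\le\frac{1+\eta}K\text{ for all groups }C,\quad q_i\le\frac\beta K\text{ for all }i\in L\Big\}.$$

It contains $b$, because $4\theta/\alpha^2\le1/K$ and $\theta\le\beta/K$. We claim that some $q\in P'$ satisfies

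$$d_{P'}(q)\le\frac{\eta K}4,\qquad\|q\|_1\le1+\frac\eta4,\qquad\|N(q)\|\le\frac{100\alpha}{\eta K}=\frac{\eta^2\beta^4}{100K}. \tag{2.7}$$

If $\eta K\ge8$, put $j=\lfloor\eta K/4\rfloor-1$, so that $j\ge\max\{1,\eta K/12\}$. Apply Lemma 2.3 to $N$, starting from $b$, on $P'$ with the added equation $\sum_iq_i=\sum_ib_i$. We get $d_{P'}(q)\le j+1$ and $\|q\|_1\le1$. By (2.5), $\|N(q)\|\le2\alpha/K+8\alpha^2/j$. These bounds imply (2.7).

If $\eta K<8$, take a vertex of $P'$ minimizing the linear function $\sum_iq_i+\operatorname{tr}N(q)/\alpha$. By (2.5) the minimum is at most $1+2\alpha$. Thus $\|q\|_1\le1+2\alpha$ and $\|N(q)\|\le2\alpha\le16\alpha/(\eta K)$, and (2.7) holds again.

By (2.6) and (2.7), $q$ satisfies the required norm bound. It remains to count the tight caps. The number of tight group caps is at most

$$\frac{1+\eta/4}{1+\eta}K\le\Big(1-\frac\eta2\Big)K.$$

For the caps in $L$, note that $|q|^2\le\|q\|_1(1+\eta)/K$. Since $q\in E$, Cauchy–Schwarz and (2.7) give

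$$\sum_{i\in L}q_i^2=\sum_{i\in L}q_i\langle\pi_i,q\rangle\le\|q\|_1^{1/2}\,\|N(q)\|^{1/2}\,|q|\le\frac{\eta\beta^2}{5K}.$$

So at most $\eta K/5$ of those caps are tight. By (2.2),

$$d_P(q)=d_{F'}(q)\le\frac{\eta K}4+\Big(1-\frac\eta2\Big)K+\frac{\eta K}5<K.$$

Since $d_P(q)$ is an integer, it is at most $K-1$. ∎

*Proof of Theorem 2.2.* For the first assertion, apply the definition of $\kappa$ to the solution in Theorem 2.1(ii) and use monotonicity.

Now let $p$ be any finitely supported distribution, with mean $\bar x$ and covariance $W$. Let $P$ be the section of distributions on $\operatorname{supp}(p)=\{x_i\}$ with mean $\bar x$. Each $x_i-\bar x$ lies in the range of $W$. Inverting $W$ on that range, put

$$w_i=(nW)^{-1/2}(x_i-\bar x),\qquad M(q)=\sum_iq_iw_iw_i^T.$$

Then

$$\|M(p)\|\le1/n,\qquad\operatorname{tr}M(p)\le1,\qquad\mathbb V_q\preceq n\|M(q)\|\,W\quad(q\in P). \tag{2.8}$$

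The two norm problem on $\{w_i\}$ with mean $0$ has value at most $1/n$. By (2.8), any factor valid for all two norm problems is also valid in the definition of $\kappa$. This proves the second assertion. Together with Theorem 2.1(ii), it shows that $\kappa=1$ when $n+1+k\ge n(n+3)/2$.

The lower bounds in (i)–(iii) and the converse in (iv) are proved in section 3. We prove the remaining upper bounds here.

A vertex of $P$ minimizing $\operatorname{tr}M$ has $\|M(q)\|\le1$, so $\kappa(n,0)\le n$. For $k\ge1$, Lemma 2.3 with (2.1) and (2.8) gives
$$\kappa(n,k)\le\Big(1+\frac nS\Big)\frac k{k-S}.$$
Taking $S=\sqrt{n(n+k)}-n$ yields the upper bound in (i), and hence that in (iii).

For (ii), fix $0<\eta\le1/2$. Apply Lemma 2.3 with $j=n$, after adding the equation $\operatorname{tr}M(q)=\operatorname{tr}M(p)$. We obtain $p'\in P$ supported on at most $2n+2\le4n$ points, with $\|M(p')\|\le6/n$ and $\operatorname{tr}M(p')\le1$. On its support define

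$$t_i=p_i'|w_i|^2+\frac\eta{4n},\qquad v_i=\sqrt{p_i'/t_i}\;w_i,\qquad\tilde q_i=\frac{t_iq_i}{(1+\eta)p_i'}.$$

Then $|v_i|\le1$, and
$$\sum_iv_iv_i^T\preceq\frac{24}\eta I,\qquad M(q)=(1+\eta)\sum_i\tilde q_iv_iv_i^T.$$
The rescaling $q\mapsto\tilde q$ maps the face of $p'$ to a section and preserves face dimensions. The image of $p'$ has coordinate sum at most $1$ and entries at most $7/n$.

Lemma 2.4 therefore applies with $K=k+1$ whenever $7(k+1)/n\le c(24/\eta,\eta)$. By (2.1) and (2.8),

$$\kappa(n,k)\le(1+\eta)(1+3\eta)\frac n{k+1}.$$

As $\eta$ is arbitrary, the upper bound in (ii) follows. ∎

For the Schatten $s$-norm, let $\kappa_s(n,k)$ be the supremum over $\Omega$ and $\bar x$ of the ratio between the best cost on at most $n+1+k$ points and the unrestricted optimum.

**Corollary 2.5** (Schatten norms). *For $1\le s\le\infty$ and $0\le k<n$,*

$$\Big(\frac n{k+1}\Big)^{1-1/s}\le\kappa_s(n,k)\le\kappa(n,k)^{1-1/s}.$$

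*Thus $\kappa_s(n,0)=n^{1-1/s}$, and $\kappa_s(n,k)=(1+o(1))(n/(k+1))^{1-1/s}$ uniformly in $s$ when $(k+1)/n\to0$. The upper bound can be met on one ellipsoidal Delaunay cell.*

*Proof.* The lower bound is in section 3.1. Let $p$ be the solution from Theorem 2.1(ii), with covariance $W$. Choose $q$ as in the definition of $\kappa=\kappa(n,k)$, and put $V=\mathbb V_q$. The case $s=\infty$ is immediate. For $s=1$ the cost is linear, hence constant on the face of its minimizer $p$, and this face contains $q$.

For $1<s<\infty$, the derivative of the cost at $p$ vanishes along this face. Thus $\operatorname{tr}(W^{s-1}V)=\operatorname{tr}W^s$. Write $V=W^{1/2}CW^{1/2}$ with $0\preceq C\preceq\kappa I$. The Araki–Lieb–Thirring inequality [1] is the first inequality in

$$\operatorname{tr}\big(W^{1/2}CW^{1/2}\big)^s\le\operatorname{tr}\big(W^{s/2}C^sW^{s/2}\big)\le\kappa^{s-1}\operatorname{tr}(W^{s-1}V)=\kappa^{s-1}\operatorname{tr}W^s.$$

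Taking $s$th roots completes the proof. ∎

## 3. Special cases

Three families of point sets supply the lower bounds.

### 3.1. The cross-polytope

Let $\Omega=\{\pm e_1,\dots,\pm e_n\}$ and $\bar x=\delta(1,\dots,1)$, with $0<\delta<1/n$. A feasible $q$ has $q(e_i)=q(-e_i)+\delta$, so it uses every $e_i$. With $r_i=q(e_i)+q(-e_i)$,

$$\mathbb V_q=\operatorname{diag}(r)-\bar x\bar x^T,\qquad\sum_ir_i=1.$$

Taking $r_i=1/n$ shows that the optimal Schatten $s$-norm is at most $n^{1/s-1}$.

Suppose $q$ uses at most $n+K$ points, where $K=k+1\le n$. Then all but $K$ of the $r_i$ equal $\delta$, so

$$\|\mathbb V_q\|_{(s)}\ge K^{1/s-1}(1-n\delta)-n\delta^2.$$

Letting $\delta\to0$ proves the lower bound in Corollary 2.5. The case $s=\infty$ gives $\kappa(n,k)\ge n/(k+1)$, a bound that is trivial for $k\ge n$.

### 3.2. Points on an ellipsoid

The only polynomials of degree at most two that vanish on the unit sphere are the multiples of $|x|^2-1$. We can therefore choose $n(n+3)/2$ unit vectors whose moment vectors $(1,x,xx^T)$ are linearly independent. Up to scaling, no other such polynomial vanishes on these points. In particular they lie in no hyperplane, so their uniform distribution $p$ has covariance $C\succ0$.

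Fix $1<s\le\infty$, put $A=C^{1-1/s}$, and apply $A^{-1/2}$ to the points. Let $\Omega$ be the image and $\bar x$ the new mean of $p$. The covariance of $p$ is now $W=C^{1/s}$, and $x^TAx=1$ on $\Omega$. Hence $\operatorname{tr}(A\mathbb V_q)$ is the same for all feasible $q$.

Since $A\succ0$, equality in Hölder's inequality
$$\operatorname{tr}(AV)\le\|A\|_{(s')}\|V\|_{(s)},\qquad 1/s+1/s'=1,$$
holds for $V\succeq0$ exactly when $V$ is a multiple of $W$. So $W$ is the only optimal covariance. By independence of the moment vectors, $p$ is the only solution.

Thus all $n(n+3)/2$ points can be necessary for every Schatten norm other than the trace. The case $s=\infty$ completes Theorem 2.2(iv).

### 3.3. Gaussian points

Let $m=n+1+k$ and $\sigma=\sqrt{n/m}$, where $m/n\to\infty$ and $m/n^2\to0$. Fix $0<\varepsilon<1/10$, and take $N=\lceil m/\varepsilon^2\rceil$ independent standard Gaussian vectors $g_i\in\mathbb R^n$. Put $W(q)=\sum_iq_ig_ig_i^T$. The following lemma is proved in Appendix B.

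**Lemma 3.1** (sparse Gaussian covariances). *With probability tending to one, $\|W(q)\|\ge1+(2-14\varepsilon)\sigma$ for every probability vector $q$ with at most $m$ nonzero entries.*

Take $\Omega=\{\pm g_i\}$ and $\bar x=0$. The lemma bounds from below the cost of every feasible distribution on $m$ points.

An $N\times n$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$ [6, Theorem II.13]. Taking $t=\sqrt n$ shows that, with probability tending to one, the uniform distribution on $\Omega$ costs at most $(1+2\varepsilon\sigma)^2\le1+5\varepsilon\sigma$. Therefore
$$\kappa(n,k)\ge1+(2-19\varepsilon-o(1))\sigma.$$
Since $\sigma\sim\sqrt{n/k}$ and $\varepsilon$ is arbitrary, this completes Theorem 2.2(iii).

## 4. Discussion

The Delaunay solution for the trace has two features: it lies on an empty sphere, and it uses at most $n+1$ points. The first extends to every monotone norm once ellipsoids are allowed. For $n\ge2$ the second fails for every other Schatten norm, and Theorem 2.2 and Corollary 2.5 measure this failure.

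We have not determined the leading constant when $k$ is proportional to $n$ or to $n^2$. The constant $c$ in Lemma 2.4 is very small, so for moderate dimensions the explicit bound in Theorem 2.2(i) is the useful one. That lemma also minimizes a function that need not be convex, and we make no claim about running time. It would be interesting to know whether $\kappa(n,k)\le(1+\sqrt{n/(k+1)})^2$ always holds, since this expression matches both asymptotic regimes.

## Appendix A. Proof of the barrier estimate

We first record an elementary fact. *Let $\|\cdot\|_*$ be the seminorm of a positive semidefinite bilinear form on $\mathbb R^J$, and let $E$ be a subspace of dimension $d\ge1$. Then some $\xi\in E$ has a coordinate equal to $-1$ and satisfies*

$$\|\xi\|_*\le\frac1d\sum_{i\in J}\|e_i\|_*. \tag{A.1}$$

If the form is degenerate on $E$, rescale a nonzero null vector. Otherwise take a basis $\xi^1,\dots,\xi^d$ of $E$ that is orthonormal for the form, and put $z^i=\sum_l\xi^l_i\xi^l$. Then $z^i_i=\|z^i\|_*^2$, and

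$$d=\sum_i\langle e_i,z^i\rangle_*\le\max_i\|z^i\|_*\sum_i\|e_i\|_*.$$

For an index $i$ attaining the maximum, $\xi=-z^i/\|z^i\|_*^2$ satisfies (A.1).

Define $\varphi(X)=\operatorname{tr}\big((I-X)^{-1}-I\big)$ for $X\prec I$, and $\varphi(X)=+\infty$ otherwise. This function is convex, monotone, and lower semicontinuous.

**Claim.** *Let $F$ be a face of dimension $d>S$, and put $\delta=S/(d(d-S))$. If $q\in F$ has $\varphi(M(q)/u)\le S$, then some $q'$ in the relative boundary of $F$ has $\varphi\big(M(q')/((1+\delta)u)\big)\le S$.*

Rescale the $M_i$ so that $(1+\delta)u=1$. Let $w$ minimize $\varphi(M(\cdot))$ on $F$, and let $a\le S$ be the minimum. We may assume that $w$ lies in the relative interior. We may also assume that $M=M(w)\ne0$, since otherwise $M(\cdot)$ vanishes on $F$.

Put $R=(I-M)^{-1}$ and $b=\operatorname{tr}(R^2M)>0$, and note that $a=\operatorname{tr}(RM)$. The gradient of $\varphi$ at $M$ is $R^2$, so $\operatorname{tr}(R^2M(\cdot))$ equals $b$ on the affine hull of $F$. By convexity,

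$$S\ge\varphi\big((1+\delta)M(q)\big)\ge a+\operatorname{tr}\big(R^2((1+\delta)M(q)-M)\big)=a+\delta b. \tag{A.2}$$

For $i\in J=\operatorname{supp}(w)$, put
$$N_i=w_iR^{1/2}M_iR^{1/2},\qquad a_i=\operatorname{tr}N_i,\qquad b_i=\operatorname{tr}(RN_i).$$
Then $\sum a_i=a$ and $\sum b_i=b$. With $\omega=S/d$ and $N_\xi=\sum_i\xi_iN_i$, define

$$\|\xi\|_*^2=\frac{\operatorname{tr}(RN_\xi^2)}{\delta b}+\frac{\operatorname{tr}(N_\xi^2)}{2\omega}.$$

Since $N_i^2\preceq a_iN_i$, we have $\|e_i\|_*^2\le a_i\big(b_i/(\delta b)+a_i/(2\omega)\big)$. By Cauchy–Schwarz,

$$\Big(\sum_i\|e_i\|_*\Big)^2\le\frac S\delta+\frac{S^2}{2\omega}=d^2\Big(1-\frac\omega2\Big).$$

Apply (A.1) to the space of $\xi$ for which $(w_i\xi_i)$ is parallel to $F$. We obtain $\xi$ with a coordinate equal to $-1$ and $\|\xi\|_*^2\le1-\omega/2$. Write $N=N_\xi$ and $\nu=\|N\|_F$. Because $\nu\le\nu^2/(2\omega)+\omega/2$,

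$$\operatorname{tr}(RN^2)\le\delta b(1-\nu).$$

This forces $\nu<1$, since the left side is positive unless $N=0$.

Let $w_i'=w_i(1+\xi_i)$. Then $I-M(w')=R^{-1/2}(I-N)R^{-1/2}\succ0$, and $\operatorname{tr}(RN)=\operatorname{tr}(R^2M(w'-w))=0$. Using (A.2),

$$\varphi(M(w'))=a+\operatorname{tr}\big(RN^2(I-N)^{-1}\big)\le a+\frac{\operatorname{tr}(RN^2)}{1-\nu}\le S.$$

A coordinate of $w'$ in $J$ vanishes, so the segment from $w$ to $w'$ meets the relative boundary of $F$. Convexity proves the claim.

To prove Lemma 2.3, start at $p$ with $u=\theta+\tau/S$. Then $\varphi(M(p)/u)\le\tau/(u-\theta)=S$. Apply the claim to the face of the current point until its dimension is at most $j$. Each dimension occurs at most once, so $u$ is multiplied by at most

$$\prod_{d>j}\Big(1+\frac S{d(d-S)}\Big)\le\prod_{d>j}\frac{(d-1)(d-S)}{d(d-1-S)}=\frac j{j-S}.$$

At the final point $\varphi(M(q)/u)$ is finite, so $M(q)\prec uI$. ∎

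## Appendix B. Proof of the Gaussian lower bound

We use two known results. First, if $g$ is a standard Gaussian vector and $\psi$ is convex with at most quadratic growth, then

$$\mathbb P\{\psi(g)\le\mathbb E\psi-t\}\le\exp\big(-t^2/(2\,\mathbb E|\nabla\psi|^2)\big). \tag{B.1}$$

Indeed, if the event has probability $\gamma>0$, Talagrand's transportation inequality [19] couples $g$ to a vector $g'$, distributed as $g$ conditioned on the event, with $\mathbb E|g-g'|^2\le2\log(1/\gamma)$. Convexity gives $t\le\mathbb E\langle\nabla\psi(g),g-g'\rangle$, and Cauchy–Schwarz gives (B.1).

Second, Bai and Yin [2] proved that when $n\to\infty$ and $n/m\to0$, the empirical spectral distribution of $\sigma^{-1}\big(m^{-1}\sum_{i\le m}g_ig_i^T-I\big)$ converges almost surely to the semicircle law on $[-2,2]$.

Choose $0<\delta\le\varepsilon/2$ smaller than the semicircle mass of $(2-\varepsilon/2,2]$. Let $j=\lfloor\delta n\rfloor$, and let

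$$f(X)=\max\{\operatorname{tr}(YX):\ 0\preceq Y\preceq I/j,\ \operatorname{tr}Y=1\}$$

be the mean of the $j$ largest eigenvalues of $X$. On the matrix in the Bai–Yin theorem, $f\ge2-\varepsilon/2$ with probability tending to one. Also, $f$ is always at least the normalized trace, which tends to zero in $L^2$. Hence, for large $n$,

$$\mathbb Ef\Big(\frac1m\sum_{i\le m}g_ig_i^T\Big)\ge1+(2-\varepsilon)\sigma. \tag{B.2}$$

Let $\mathcal G$ be the event that $n/2\le|g_i|^2\le2n$ for all $i$. Its probability tends to one.

**B.1. A fixed weight vector.** Fix a probability vector $q$ with at most $m$ nonzero entries. Let $H$ index its $j$ largest entries, and let $q_L$ be $q$ with those entries set to zero. Put

$$h=\sum_{i\in H}q_i,\qquad b=nh/j,\qquad s=\sqrt n\,|q_L|.$$

Then $n\|q_L\|_\infty\le b$ and $2h\le\varepsilon b$. The function $q\mapsto\mathbb Ef(W(q))$ is convex, symmetric, and positively homogeneous. Averaging $q_L$ over permutations of $m$ indices and using (B.2) gives, for large $n$,

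$$\mathbb Ef(W(q_L))\ge1+(2-\varepsilon)\sigma-2h. \tag{B.3}$$

We need another estimate when $s$ is large. Let $Z_i=g_ig_i^T-I$ and $\Delta=\sum_{i\notin H}q_iZ_i$. We have $\mathbb EZ_i=0$, $\mathbb EZ_i^2=(n+1)I$, $\mathbb E\operatorname{tr}Z_i^4=O(n^4)$, and $\operatorname{tr}(Z_iZ_lZ_iZ_l)\le\operatorname{tr}(Z_i^2Z_l^2)$. Consequently, for an absolute constant $C\ge1$,

$$\mathbb E\operatorname{tr}\Delta^2\ge ns^2,\qquad\mathbb E\operatorname{tr}\Delta^4\le Cns^2(s^2+b^2).$$

Hölder's inequality gives $2\,\mathbb E\operatorname{tr}\Delta_+=\mathbb E\|\Delta\|_{(1)}\ge C^{-1/2}n(s-b)$.

Let $\Pi_+$ project onto the range of $\Delta_+$. Testing $Y=\big(\Pi_++(1-\operatorname{tr}\Pi_+/n)I\big)/n$ shows that $f(\Delta)\ge(\operatorname{tr}\Delta_+-|\operatorname{tr}\Delta|)/n$. Since $\mathbb E|\operatorname{tr}\Delta|\le\sqrt2\,s$, there is an absolute $c_0>0$ such that, for large $n$,

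$$\mathbb Ef(W(q_L))\ge1-h+c_0s-b. \tag{B.4}$$

Finally, let $\Pi$ be a rank $j$ orthogonal projection that depends only on $(g_i)_{i\in H}$ and has those vectors in its range. Conditional on them, $\operatorname{tr}(\Pi W(q_L))/j$ has mean $1-h$.

Both this quantity and $f(W(q_L))$ are convex in $(g_i)_{i\notin H}$, with expected squared gradient at most $4s^2/j^2$. By (B.1), outside an event of probability at most $2\exp(-\varepsilon^2c_0^2j^2/8)$, neither falls more than $\varepsilon c_0s$ below its mean. If $\mathcal G$ also holds, then $f(W(q))-1+\varepsilon c_0s$ is at least each of

$$(2-\varepsilon)\sigma-2h,\qquad c_0s-b-h,\qquad b/2-h.$$

The first two come from (B.3) and (B.4), and the third from testing $Y=\Pi/j$. Average them with weights $1-5\varepsilon$, $\varepsilon$, and $4\varepsilon$. Since $2h\le\varepsilon b$, we obtain

$$f(W(q))\ge1+(2-11\varepsilon)\sigma. \tag{B.5}$$

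**B.2. All weight vectors.** We use a net obtained by random rounding, as in [11]. Put $\zeta=\varepsilon\sqrt\delta/3$. The grid $(\zeta/m)\mathbb Z_{\ge0}^N$ has at most $2^{N+2m/\zeta}=e^{O(m)}$ points with coordinate sum at most $2$. Since $m=o(n^2)$, with probability tending to one $\mathcal G$ holds, and (B.5) holds for the normalization of every such nonzero point with at most $m$ nonzero entries. Fix an outcome with these properties.

Given $q$ as in Lemma 3.1, round its nonzero entries independently and without bias to adjacent grid values. The resulting vector $q'$ satisfies

$$\mathbb E\|W(q')-W(q)\|_F^2\le\frac{\zeta^2n^2}m,\qquad\mathbb E(\|q'\|_1-1)^2\le\frac{\zeta^2}{4m}.$$

By Markov's inequality, some rounding has $\|W(q')-W(q)\|_F\le2\zeta n/\sqrt m$ and $\big|\|q'\|_1-1\big|\le\zeta/\sqrt m\le\varepsilon\sigma$. The function $f$ is $j^{-1/2}$-Lipschitz in the Frobenius norm. For large $n$, therefore,

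$$\|W(q)\|\ge f(W(q'))-\varepsilon\sigma\ge(1-\varepsilon\sigma)\big(1+(2-11\varepsilon)\sigma\big)-\varepsilon\sigma\ge1+(2-14\varepsilon)\sigma.$$

This proves Lemma 3.1. ∎
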